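# Solving Monotone Semilinear Equations with a Maximum Principle at Nearly the ADI Rate, Using Only Fixed Shifts of the Linear Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $Ax+g(x)=0$, where $A$ is a nonsingular M-matrix with maximum-norm condition number $\kappa$, and $g$ is componentwise and nondecreasing. Neither symmetry of $A$ nor continuity of $g$ is assumed, and obstacles are allowed. For every $\eta>0$, we construct a globally convergent method that reduces a known error bound by a factor $\varepsilon$ with $O_\eta(\log^{1+\eta}(2\kappa)\log(1/\varepsilon))$ linear solves and $O_\eta(\log(1/\varepsilon))$ evaluations of $g$. No Jacobian is formed: every solve uses one of $O(\log 2\kappa)$ matrices $A+sI$ that do not depend on $g$. Up to the exponent $\eta$, this is the rate of the optimal alternating direction implicit (ADI) method for commuting symmetric linear problems. The result extends to solvable equations in $L^\infty$ with an unbounded linear part obeying the maximum principle, provided that $g$ has bounded oscillation on the region searched. For general symmetric positive definite matrices, we show that deterministic methods with the same access to $A$ need order $\sqrt\kappa$ solves. The constants in the upper bounds are large, and no practical speed-up is claimed.

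**Keywords:** semilinear equation; M-matrix; Banach space; global convergence; operator splitting; frozen factorization

**MSC:** 65H10; 65J15; 47J25; 65N22; 65Y20

## 1. Introduction

Many large nonlinear problems have the form
$$F(x)=Ax+g(x)=0, \tag{1}$$
where $A$ is a linear diffusion operator and $g$ acts pointwise. Systems with $A+sI$ are often cheap to solve, by a fast transform or a stored factorization. The Jacobian $A+g'(x)$ loses this structure and changes at every step.

Argyros, Shakhno and Shakhov [1] analyzed the sixth-order method of Kansal et al. [2] under conditions on $F'$ alone. Their most expensive experiment is a discretization of $\Delta w=w^3+w$, which has the form (1). To meet their hypotheses, they removed a nondifferentiable term from the original model. They also found that the method of Wang and Li [3], which inverts only $F'(x_n)$, is four times faster on this problem but is the least reliable in their planar tests. This raises a question: how much new linear algebra does guaranteed convergence require?

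Methods that reuse the linear part have a long history. They include monotone iterations [4], iterations built on fast Poisson solvers [5], and the Peaceman–Rachford and Douglas–Rachford splittings [6,7]. For two commuting symmetric positive definite matrices, the ADI method with optimal shifts takes $\Theta(\log\kappa\log(1/\varepsilon))$ steps [8]. For symmetric positive definite $A$ and an arbitrary nondecreasing $g$, the known splitting bound is $O(\sqrt\kappa\log(1/\varepsilon))$ [9].

Other recent algorithms use more than shifted solves. Chen, Peng and Wang [10] solve obstacle problems for graph Laplacians in nearly linear time by restructuring the graph. Vladu [11] treats symmetric M-matrices of order $m$ with $\widetilde O(m^{1/3})$ interior point steps. Liu, Sidford and Tu [12] obtain near-optimal parallel bounds for the scaling problem, in which $g(t)=-1/t$. The last two methods change the matrix at every step.

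**Motivation**

- $(P_1)$ Newton-type methods need a differentiable nonlinearity and new Jacobians, and the guarantees in [1] are local or semi-local.
- $(P_2)$ The classical logarithmic ADI bound relies on linearity and commutativity.
- $(P_3)$ The relation between the number of factorizations and reliability is only observed experimentally in [1].

**Novelty**

Suppose that $A$ obeys the maximum principle and that $g$ is nondecreasing.

- $(P_1')$ Equation (1) is solved from any starting point with a known error bound, without a Jacobian and without any continuity condition on $g$.
- $(P_2')$ For M-matrices, the ADI rate is attained up to a factor $O_\eta(\log^\eta 2\kappa)$. A mesh-independent bound holds when the oscillation of $g$ is bounded (Theorem 1).
- $(P_3')$ With only $\nu$ fixed factorizations of shifts of an M-matrix, the cost is $\kappa^{1/(2\nu+1)}$ up to logarithms, and $\kappa^{1/(4\nu+2)}$ in the symmetric case (Theorem 2).

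Theorem 3 shows that positive definiteness cannot replace the maximum principle.

The method adapts the nonlinearity to the linear solver. We solve two shifted equations and truncate the values of $g$ between the two results. However steep $g$ was, the truncated function is bounded relative to the shifted operator, and the solution of (1) has hardly moved. The shift can then be lowered and the step repeated.

Several ingredients are borrowed. Lemma 1(i) is the complete maximum principle of potential theory. Replacing a hard potential by a soft one is an idea of Dyson [13] from another setting. Simplifying the nonlinearity inside a recursion appears in [10], and several shifted inverses are combined in the linear preconditioners of Ng and Pan [14]. Theorem 3 uses Nemirovsky's adversary argument [15].

Section 2 treats a single shift, and Section 3 proves the main theorem. Section 4 discusses factorizations and the sign condition. Examples follow in Section 5 and conclusions in Section 6.

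## 2. One-Level Analysis of Convergence

Let $X=L^\infty(E)$ for a measure space $E$. Its norm is $\|x\|=\operatorname{ess\,sup}|x|/v$, where $v>0$ and both $v$ and $1/v$ are bounded. A finite set $E$ gives $X=\mathbb R^m$. Products and inequalities are pointwise almost everywhere. We write $g(x)$ for $\xi\mapsto g(\xi,x(\xi))$, and $[t]_\alpha^\beta=\min\{\max\{t,\alpha\},\beta\}$.

Suppose:

- $(H_1)$ The operator $A:D(A)\subset X\to X$ is linear, and there is $\sigma>0$ such that, for every $s\ge0$, $A+sI$ is bijective and
$$(A+sI)^{-1}\ge0,\qquad \|(A+sI)^{-1}\|\le\frac1{s+\sigma}.$$
Set $\kappa=\|A\|/\sigma$ if $A$ is bounded, and $\kappa=\infty$ otherwise.

- $(H_2)$ The function $g:E\times\mathbb R\to[-\infty,\infty]$ is measurable. Each $g(\xi,\cdot)$ is nondecreasing and is not identically $+\infty$ or $-\infty$.

- $(H_3)$ There is a solution $x^*\in D(A)$, in the sense that $g(x^*-)\le-Ax^*\le g(x^*+)$. A point $x_0\in D(A)$ and a bound $\rho_0\ge\|x_0-x^*\|$ are given.

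**Remark 1.** (i) A matrix with nonpositive off-diagonal entries and $Av\ge\sigma v$ satisfies $(H_1)$. Indeed, for $a\ge\max_i a_{ii}$ the matrix $aI-A$ is nonnegative and has norm at most $a-\sigma$, so a Neumann series applies. For any nonsingular M-matrix we may take $v=A^{-1}\mathbf 1$ and $\sigma=1/\|A^{-1}\|_\infty$. Then $\kappa\le2\|A\|_\infty\|A^{-1}\|_\infty$.

(ii) For such matrices the solution exists. It is the fixed point of the contraction $(aI+g)^{-1}(aI-A)$, with the jumps of $g$ filled in.

(iii) Infinite values of $g$ describe obstacles. Taking $g=-\infty$ for $t<0$ and $g=+\infty$ for $t>0$ *pins* an unknown to zero.

Replacing $A$ by $v^{-1}Av$ and $g(\xi,t)$ by $g(\xi,v(\xi)t)/v(\xi)$, we assume $v=1$ in the proofs of Sections 2 and 3. Define the *levels*
$$s_j=(2^j-1)\sigma,\qquad B_j=A+s_jI,\qquad R_j=B_j^{-1},\qquad j=0,1,\dots \tag{2}$$
Thus $\|R_j\|\le1/(2^j\sigma)$. A *solve of accuracy $\gamma$* takes $f\in X$ and returns $y\in D(A)$ with $\|y-R_jf\|\le\gamma\|R_jf\|$.

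A function $G(\xi,t)$ is *admissible* if it is measurable in $\xi$, nondecreasing and uniformly Lipschitz in $t$, and comes with bounds $\alpha\le G\le\beta$, where $\alpha,\beta\in X$. We call $\beta-\alpha$ its *height*. Its Lipschitz constant will not enter any operation count.

**Lemma 1.** *Let $B=A+sI$ with $s\ge0$.*

*(i) If $z\in D(A)$, $c\ge0$ is a constant, and $Bz\le0$ on $\{z>c\}$, then $z\le c$.*

*(ii) For admissible $G$, the equation $By+G(y)=0$ has a unique solution.*

*(iii) For $0\le d\in X$, the operator $B+d$ has a bounded positive inverse.*

*Proof.* (i) Suppose that $M=\operatorname{ess\,sup}z>c$, and put $t=\|Bz\|/(M-c)$. Then $Bz\le t(M-z)$, both on $\{z>c\}$ and on its complement. Hence $z\le(B+t)^{-1}(tM)\le tM/(s+t+\sigma)<M$, a contradiction.

(ii) If $t$ is a Lipschitz constant for $G$, then $y\mapsto(B+t)^{-1}(ty-G(y))$ is a contraction.

(iii) For $t=\|d\|$, the map $y\mapsto(B+t)^{-1}((t-d)y+f)$ is a contraction. It preserves nonnegativity when $f\ge0$. ∎

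Let $y_j(G)$ denote the solution of $B_jy+G(y)=0$. We call $p\in X$ a *$\delta$-solution for $G$ at level $j$* if $y=-R_jp$ satisfies
$$G(y-\delta)\le p\le G(y+\delta).$$
In that case $\alpha\le p\le\beta$, and
$$\|y-y_j(G)\|\le\delta. \tag{3}$$
To see this, put $z=y-y_j(G)$. On $\{z>\delta\}$ we have $B_jz=G(y_j(G))-p\le0$, so $z\le\delta$ by Lemma 1(i). The lower bound is symmetric.

The next two lemmas show that an equation is easy when $R_j$ maps its height to a function of moderate size.

**Lemma 2.** *Let $B=A+sI$ with $s\ge0$, and let $R=B^{-1}$. Let $0\le d\in X$ and $N>1$ satisfy $w:=1+Rd\le N$. Define*
$$\theta=1-\frac1N,\qquad Tx=R(dx),\qquad Px=(B+d)^{-1}(dx),\qquad M=I-\frac{I+T}N.$$
*In the norm $|x|_w=\operatorname{ess\,sup}|x|/w$, which satisfies $|x|_w\le\|x\|\le N|x|_w$, we have*
$$|P|_w\le\theta,\qquad |M^l|_w\le2N\theta^{l/2}\quad(l\ge0).$$

*Proof.* Since $(B+d)Rd=dw$, we have $Pw=Rd=w-1\le\theta w$. As $P\ge0$, this gives $|P|_w\le\theta$.

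The resolvent identity gives $I+T=(I-P)^{-1}$. Therefore $M=\varphi(P)$, where $\varphi(z)=(\theta-z)/(1-z)$. On the circle $|z|=\sqrt\theta$ we have $|\theta-z|=|z|\,|\bar z-1|$, so $|\varphi|=\sqrt\theta$ there. By Cauchy's estimates, the $k$th Taylor coefficient of $\varphi^l$ has modulus at most $\theta^{(l-k)/2}$. Hence
$$|M^l|_w\le\sum_{k\ge0}\theta^{(l-k)/2}\theta^k=\frac{\theta^{l/2}}{1-\sqrt\theta}\le2N\theta^{l/2}.\qquad∎$$

**Lemma 3.** *Let $0<\delta\le1$ and $K\ge1$. Let $G$ be admissible with $\|R_j(\beta-\alpha)\|\le K$ and $\|y_j(G)\|\le6$. Put $N=30+2K/\delta$ and $n=\lceil8N\ln N\rceil$. Then a $\delta$-solution at level $j$ can be computed with $n^2$ solves with $B_j$ of accuracy $N^{-10}$.*

*Proof.* Write $B=B_j$ and $R=R_j$. Let $f$ be the piecewise linear interpolant of $G$ on the grid $(\delta/2)\mathbb Z$. Then
$$G(t-\delta/2)\le f(t)\le G(t+\delta/2). \tag{4}$$
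The slopes of $f$ lie in $[0,d]$, where $d=2(\beta-\alpha)/\delta$. Since $1+Rd\le N$, Lemma 2 applies. Put $\hat y=y_j(f)$. By (4), $f(\hat y)$ is a $\delta$-solution for $G$, so $\|\hat y\|\le7$ by (3).

One *cycle* maps $y$ to $y^+=z_n$, where $z_0=y$ and
$$z_{l+1}=\theta z_l-\frac1N R\big(f(y)+d(z_l-y)\big),\qquad l=0,\dots,n-1. \tag{5}$$
We run $n$ cycles, starting from $y=0$.

The linear part of (5) is $M$, and its fixed point is $\bar z=(B+d)^{-1}(dy-f(y))$. The slope bound gives $|\bar z-\hat y|\le P|y-\hat y|$ pointwise. With $e=|y-\hat y|_w$, it follows that
$$|\bar z-\hat y|_w\le\theta e,\qquad |y-\bar z|_w\le2e.$$

Suppose that $e\le7$ and that the solves performed so far in the cycle have absolute error at most $N^{-6}$. Lemma 2 gives $\sum_l|M^l|_w\le4N^2$, so
$$|z_l-\bar z|_w\le4N\theta^{l/2}e+4N^{-5}. \tag{6}$$
The exact result of the next solve is $-\bar z+T(z_l-\bar z)$. Its norm is at most
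$$7+7N+N^2(28N+4N^{-5})\le N^4.$$
Its absolute error is therefore again at most $N^{-6}$, and (6) holds throughout the cycle.

Since $\theta^{n/2}\le N^{-4}$, we obtain
$$|y^+-\hat y|_w\le\Big(1-\frac1{2N}\Big)e+4N^{-5}.$$
This preserves the bound $e\le7$. After $n$ cycles, $e\le7N^{-4}+8N^{-4}\le N^{-3}$. The last iterate $y'$ thus satisfies $\|y'-\hat y\|\le N^{-2}$.

Return $p=f(y')$. Then $\|-Rp-\hat y\|\le(N-1)N^{-2}$, so $\|-Rp-y'\|\le1/N\le\delta/2$. By (4), $p$ is a $\delta$-solution for $G$. ∎

## 3. Global Analysis of Convergence

The following lemma is the central step. It produces the height condition of Lemma 3 for an arbitrary admissible function, while barely changing the solution at a lower level.

**Lemma 4.** *Let $i\le j$, $s=s_j-s_i$ and $0<\delta\le1/2$. Let $G$ be admissible with $\|y_i(G)\|\le2-4\delta$. Define $p^-,G_1,p^+,G_2$ successively as follows:*

1. *$p^-+2s$ is a $\delta$-solution for $G+2s$ at level $j$, and $G_1=\max\{G,p^-\}$;*
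2. *$p^+-2s$ is a $\delta$-solution for $G_1-2s$ at level $j$, and $G_2=\min\{G_1,p^+\}$.*

*Then $\alpha\le p^-\le G_2\le p^+\le\beta$, and*
$$\|y_i(G_2)-y_i(G)\|\le4\delta,\qquad \|R_j(p^+-p^-)\|\le5. \tag{7}$$
*Moreover, $\|y_j(G+2s)\|\le6$ and $\|y_j(G_1-2s)\|\le6$.*

*Proof.* A $\delta$-solution lies between the bounds of its function. Hence $\alpha\le p^-\le\beta$, and then $p^-\le p^+\le\beta$. This gives the first assertion.

Put $y^-=-R_j(p^-+2s)$, so that $G(y^--\delta)\le p^-\le G(y^-+\delta)$. The auxiliary function
$$\widetilde G(t)=[p^-]_{G(t-\delta)}^{G(t+\delta)}$$
is admissible, and $\widetilde G(y^-)=p^-$. Let $u=y_i(\widetilde G)$ and $q=\widetilde G(u)$. Then $q$ is a $\delta$-solution for $G$ at level $i$. By (3), $\|u-y_i(G)\|\le\delta$, and in particular $\|u\|\le2$. Consequently,
$$B_j(y^--u)=\widetilde G(u)-\widetilde G(y^-)-s(2+u)\le0\quad\text{on }\{y^->u\}.$$
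Lemma 1(i) gives $y^-\le u$, and therefore $q\ge p^-$. It follows that
$$G_1(u-\delta)=\max\{G(u-\delta),p^-\}\le q\le G_1(u+\delta).$$
So $q$ is also a $\delta$-solution for $G_1$ at level $i$. By (3),
$$\|y_i(G_1)-y_i(G)\|\le2\delta,\qquad y^-\le y_i(G_1)+\delta.$$

Now $\|y_i(G_1)\|\le2-2\delta$. We repeat the argument with reversed signs, for $G_1$ and $y^+=-R_j(p^+-2s)$. This gives
$$\|y_i(G_2)-y_i(G_1)\|\le2\delta,\qquad y^+\ge y_i(G_1)-\delta.$$
The first bound in (7) follows. The second follows from
$$0\le R_j(p^+-p^-)=4sR_j1-(y^+-y^-)\le4+2\delta\le5.$$

Finally, let $z=y_j(G+2s)-y_i(G)$. Then
$$B_jz=G(y_i(G))-G(y_i(G)+z)-s(2+y_i(G)).$$
This is nonpositive on $\{z>0\}$, so $z\le0$. Hence $B_jz\ge-4s$, and $z\ge-4$. Thus $\|y_j(G+2s)\|\le6$. The bound for $G_1-2s$ is symmetric. ∎

Each use of Lemma 4 moves the solution by up to $4\delta$. Using it at every level in turn would force $\delta$ to be inversely proportional to the number of levels. We avoid this by recursion.

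Fix an integer $k\ge2$, and set
$$\delta=\frac1{10k},\qquad b=1+\Big\lceil\log_2\frac{18}\delta\Big\rceil,\qquad K=300k. \tag{8}$$
Let $N$ and $n$ be the corresponding numbers in Lemma 3, and put $\gamma=N^{-10}$ and $C_0=n^2$. These constants depend only on $k$.

**Proposition 1.** *Let $r\ge0$ be an integer and $0\le j-i\le k^r$. Let $G$ be admissible with*
$$\|R_j(\beta-\alpha)\|\le5,\qquad \|y_i(G)\|\le6.$$
*Then a $\delta$-solution for $G$ at level $i$ can be computed with at most $C_0(3kb)^r$ solves of accuracy $\gamma$, all with operators among $B_i,\dots,B_j$.*

*Proof.* We use induction on $r$. If $r=0$, then $j\le i+1$. The identity $R_i=(I+(s_j-s_i)R_i)R_j$ gives $\|R_i(\beta-\alpha)\|\le10\le K$, so Lemma 3 applies.

Let $r\ge1$. Choose levels $j=j_0\ge j_1\ge\dots\ge j_k=i$ whose consecutive differences are at most $k^{r-1}$. We maintain $u\in D(A)$ and $\rho>0$ with
$$\|u-y_i(G)\|\le\rho, \tag{9}$$
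starting from $u=0$ and $\rho=6$. We make $b$ passes and halve $\rho$ between passes. By (8), we always have $\rho>\delta/6$, and the last pass has $\rho\le\delta/3$. Each pass has three steps.

*Step 1: rescaling.* Define
$$G^0(t)=\frac{B_iu+G(u+\rho[t]_{-1}^{1})}{\rho},$$
with bounds $G^0(-1)$ and $G^0(1)$. By (9), $y_i(G^0)=(y_i(G)-u)/\rho$, and this has norm at most $1$. The height $H^0$ of $G^0$ is at most $(\beta-\alpha)/\rho$. Hence $\|R_{j_0}H^0\|\le5/\rho\le K$.

*Step 2: truncation.* For $l=0,\dots,k-1$, apply Lemma 4 to $G^l$ with the levels $i$ and $j_l$. Call the resulting function $G^{l+1}$, and call its height $H^{l+1}=p^+-p^-$. The lemma applies because
$$\|y_i(G^l)\|\le1+4l\delta\le2-4\delta.$$
By (7), $\|R_{j_l}H^{l+1}\|\le5$.

Each application needs two $\delta$-solutions at level $j_l$. The two functions involved have height at most $H^l$, and their exact solutions have norm at most $6$. For $l=0$, Lemma 3 supplies the $\delta$-solutions. For $l\ge1$, the induction hypothesis supplies them, with the levels $j_l\le j_{l-1}$.

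*Step 3: correction.* Apply the induction hypothesis to $G^k$ with the levels $i\le j_{k-1}$. Let $\hat p$ be the resulting $\delta$-solution, and let $\hat y=-R_i\hat p$. By (3) and (7),
$$\|\hat y-y_i(G^0)\|\le4k\delta+\delta\le0.45.$$
In particular, $\|\hat y\|\le1.45$. One solve computes $\hat y$ with error below $0.05$. Adding $\rho$ times the computed value to $u$ establishes (9) with $\rho/2$.

In the last pass, we return $p=\rho\hat p-B_iu$ instead of updating $u$. The bounds of $G^0,\dots,G^k$ are nested, so $G^0(-1)\le\hat p\le G^0(1)$. Equivalently,
$$G(u-\rho)\le p\le G(u+\rho).$$
The point $-R_ip=u+\rho\hat y$ is within $2\rho$ of $u$. Since $3\rho\le\delta$, the function $p$ is a $\delta$-solution for $G$.

Let $S_r=C_0(3kb)^r$. The number of solves is at most
$$b\big((2k-1)S_{r-1}+2C_0+1\big)\le b(2k+2)S_{r-1}\le S_r.\qquad∎$$

We can now state the main result. For $0<\varepsilon<\rho_0$, define
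$$\omega=\|g(x_0+4\rho_0v)-g(x_0-4\rho_0v)\|\in[0,\infty],\qquad \mu=\min\Big\{\kappa,\frac{\omega}{\sigma\varepsilon}\Big\}.$$

**Theorem 1.** *For every $\eta>0$, there are constants $C_\eta$ and $\gamma_\eta>0$, depending only on $\eta$, with the following property. Suppose that $(H_1)$–$(H_3)$ hold, that $0<\varepsilon<\rho_0$, and that $\mu<\infty$. Let $J\ge1$ be an integer with $2^J\ge\mu$. Then a point $x$ with $\|x-x^*\|\le\varepsilon$ can be computed with at most*
$$C_\eta\,J^{1+\eta}\Big\lceil\log_2\frac{\rho_0}\varepsilon\Big\rceil$$
*solves of accuracy $\gamma_\eta$ with the operators $B_0,\dots,B_J$ in (2), and at most*
$$C_\eta\Big\lceil\log_2\frac{\rho_0}\varepsilon\Big\rceil$$
*evaluations of $g$. The remaining work is at most one application of $A$ and $O_\eta(1)$ pointwise operations per solve.*

*Proof.* Since $b=O(\log k)$, we can choose $k$ so that $3b\le k^\eta$. Take $\gamma_\eta=\gamma$. Suppose that $x\in D(A)$ and $\|x-x^*\|\le\rho$, where $\varepsilon<\rho\le\rho_0$. We show how to halve $\rho$.

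Put
$$y^*=\frac{x^*-x}\rho,\qquad p^*=-Ay^*,\qquad \Gamma(t)=\frac{Ax+g(x+\rho t)}\rho.$$
Then $\|y^*\|\le1$ and $\Gamma(y^*-)\le p^*\le\Gamma(y^*+)$. Define
$$\alpha=\max\{-\|A\|,\Gamma(-2)\},\qquad \beta=\min\{\|A\|,\Gamma(2)\},$$
where $\|A\|=\infty$ is allowed. We have $\alpha\le p^*\le\beta$. The points $x\pm2\rho$ lie between $x_0-4\rho_0$ and $x_0+4\rho_0$. Therefore
$$\beta-\alpha\le\min\{2\|A\|,\omega/\varepsilon\}\le2\sigma\mu.$$
In particular, $\alpha,\beta\in X$ and $\|R_J(\beta-\alpha)\|\le2$.

Let $G$ be the piecewise linear interpolant of $[\Gamma]_\alpha^\beta$ on $\delta\mathbb Z$. It is admissible and is constant on each side of $[-2,2]$. It is therefore determined by $40k+1$ evaluations of $g$.

At each point of $E$, the interval $[y^*-\delta,y^*)$ contains a node $t$, and
$$G(y^*-\delta)\le G(t)\le\max\{\Gamma(t),\alpha\}\le p^*.$$
Similarly, $p^*\le G(y^*+\delta)$. Thus $p^*$ is a $\delta$-solution for $G$ at level $0$, and (3) gives $\|y_0(G)-y^*\|\le\delta$.

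Apply Proposition 1 with $i=0$, $j=J$ and $r=\lceil\log_kJ\rceil$. It returns $p$ with $\|-R_0p-y^*\|\le2\delta\le0.1$. One more solve gives $y\in D(A)$ with $\|y-y^*\|\le1/2$. Hence $\|x+\rho y-x^*\|\le\rho/2$.

The number of solves used is at most
$$1+C_0(3kb)^r\le1+C_0k^{(1+\eta)r}\le1+C_0k^{1+\eta}J^{1+\eta}.$$
Repeating this construction $\lceil\log_2(\rho_0/\varepsilon)\rceil$ times proves both counts.

It remains to check the other work. The operator $A$ is applied once per pass and once per halving. Every function passed to Lemma 3 can be stored in the form
$$t\mapsto[q+cG(u+c't)]_{\alpha'}^{\beta'},$$
with $q,u,\alpha',\beta'\in X$ and constants $c,c'>0$. This form is preserved by rescaling and truncation. It is also preserved by restricting the argument to $[-1,1]$, which amounts to truncating the values. Each evaluation therefore takes $O_\eta(1)$ pointwise operations. ∎

**Remark 2.** (i) For an M-matrix, take $J=\lceil\log_2(2\kappa)\rceil$. The operators and the operation count are then independent of $g$, and the count depends on the dimension only through $\kappa$.

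(ii) If $\omega<\infty$, we may instead take $J=\lceil\log_2(2+\omega/(\sigma\varepsilon))\rceil$. This bound does not involve $\|A\|$, so it is independent of the mesh.

(iii) Any $x_0\in D(A)$ with $g(x_0)\in X$ is a valid starting point, with $\rho_0=\|F(x_0)\|/\sigma$. To see this, apply Lemma 1(i) to $\pm(x_0-x^*)-A^{-1}|F(x_0)|$.

(iv) The number of evaluations of $g$ has the same order as for bisection on a single equation.

## 4. The Number of Factorizations and the Sign Condition

Theorem 1 needs about $\log_2\kappa$ factorizations, computed once for all nonlinearities. The next result allows fewer.

**Theorem 2.** *Let $A$ be a nonsingular M-matrix of order $m$, with $v$ and $\sigma$ as chosen in Remark 1(i) from $A^{-1}$. Suppose that $(H_2)$ and $(H_3)$ hold, and let $0<\varepsilon<\rho_0$. For an integer $\nu\ge1$, put*
$$Q=\kappa^{1/(2\nu+1)},\qquad t_l=(Q^{2l-1}-1)\sigma,\qquad l=1,\dots,\nu.$$
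*Then accuracy $\varepsilon$ is reached with*
$$O\big(\kappa^{1/(2\nu+1)}\log^3(2\kappa)\,\lceil\log_2(\rho_0/\varepsilon)\rceil\big)$$
*products with $A$ and exact solves with the matrices $A+t_lI$. If $A$ is symmetric, then*
$$O\big(\kappa^{1/(4\nu+2)}\log^3(2m\kappa)\,\lceil\log_2(\rho_0/\varepsilon)\rceil\big)$$
*such operations suffice. The implied constants are absolute.*

*Proof.* Apply Theorem 1 with $\eta=1$ and $J=\lceil\log_2(2\kappa)\rceil$. We must simulate a solve with $A+sI$ to the fixed accuracy $\gamma_1$.

Put $\lambda=s+\sigma$ and $a=\|A\|$. Either $\lambda\ge a/Q$, or $\lambda$ is within a factor $Q$ of $\lambda'=t+\sigma$ for some $t=t_l$. Write $R=(A+tI)^{-1}$. There are three cases.

1. If $\lambda\ge a/Q$, expand $(A+sI)^{-1}$ in powers of $(aI-A)/(a+s)$. This operator has norm at most $1-1/(Q+1)$.
2. If $\lambda\le\lambda'\le Q\lambda$, expand $(A+sI)^{-1}=(I-(t-s)R)^{-1}R$. Here $\|(t-s)R\|\le1-1/Q$.
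3. If $\lambda'\le\lambda\le Q\lambda'$, use Lemma 2 with $B=A+tI$, $d=s-t$ and $N=Q+1$. From $z=0$, the iteration $z\mapsto Mz+Rf/N$ produces $(I-M^l)(A+sI)^{-1}f$ after $l$ steps.

In each case, $O(Q\log2Q)$ steps give accuracy $\gamma_1$. This proves the first bound.

If $A$ is symmetric, its spectrum lies in $[\sigma,a]$. The matrix $A+sI$ in the first case, and the matrix $R(A+sI)$ in the other two, is symmetric positive definite with spectral condition number at most $Q+1$. The Chebyshev iteration therefore reduces the Euclidean error by a constant factor in $O(\sqrt Q)$ steps. Passing to our norm costs a factor $\sqrt m\,\max v/\min v\le\sqrt m\,\kappa$, because $\max v=1/\sigma$ and $\min v\ge1/a$. Hence $O(\sqrt Q\log(2m\kappa))$ steps suffice for each solve. ∎

Without the sign condition on $A$, even unrestricted shifts cannot improve on the $\sqrt\kappa$ of splitting methods.

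**Theorem 3.** *Let $\kappa>1$, $n\ge1$ and $m=6n+6$. There is a function $g$ on $\mathbb R^m$ satisfying $(H_2)$ with the following property. Consider any deterministic method that knows $g$ and makes $n$ calls, each applying $A$ or some $(A+sI)^{-1}$, $s\ge0$, to a vector. Then there is a symmetric matrix $A$ with spectrum $\{1,\kappa\}$ for which the output $x$ satisfies*
$$\|x-x^*\|_2\ge\frac1{\sqrt2}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{n+1}\|x^*\|_2.$$

*Proof.* Split the coordinates into two halves, and let $e_1$ be the first coordinate vector. Let $g$ be the constant $-e_1$ on the first half, and let it pin the second half to zero.

Take orthonormal vectors $e_1,\dots,e_{2n+2}$ supported in the first half, and orthonormal vectors $f_1,\dots,f_{2n+2}$ supported in the second. The vectors
$$p_l=\tfrac12(e_l-e_{l+1}+f_l+f_{l+1}),\qquad l=1,\dots,2n+1,$$
are orthonormal. Let $\Pi=\sum_lp_lp_l^T$ and $A=I+(\kappa-1)\Pi$. Every call applies a known linear combination of $I$ and $\Pi$.

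Fix $f_1$. When the $l$th call is made with a vector $z_l$, choose $e_{l+1}$ and $f_{l+1}$ orthogonal to $z_1,\dots,z_l$. Later vectors will also be orthogonal to $z_l$, so
$$\Pi z_l=\sum_{i\le l}p_ip_i^Tz_l$$
is already determined. After the output $x$ is produced, choose the remaining vectors orthogonal to all the $z_l$ and to $x$. Each choice imposes at most $3n+2$ conditions in a space of dimension $3n+3$.

On the span of the $e_l$, the first diagonal block of $A$ is $I+\frac{\kappa-1}4L$, where $L$ is the Laplacian of a path. Therefore $x^*=\sum_lc_le_l$, where
$$c_l=C\cosh\big(\tau(2n+\tfrac52-l)\big),\qquad C>0,\qquad e^{-\tau}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Since $c_{l+1}\ge e^{-\tau}c_l$, we have
$$\sum_{l\ge n+2}c_l^2\ge\tfrac12e^{-2\tau(n+1)}\|x^*\|_2^2.$$
The output is orthogonal to every $e_l$ with $l\ge n+2$, which proves the claim. ∎

## 5. Examples

These examples are consequences of Theorem 1, not numerical experiments.

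**Example 1 (the boundary value problem of [1]).** Consider $\Delta w=w^3+|w|$ on the unit square with Dirichlet data. Discretize it by the five-point formula with step $h$ and $m$ unknowns. Set $A=-\Delta_h-I$, and let $g(w)=w^3+|w|+w$ minus the boundary terms. Then $g$ is nondecreasing.

For $v=1+4\xi_1(1-\xi_1)\in[1,2]$ we have $Av\ge3v$, so $\kappa\le3/h^2$. Each solve with $A+sI$ costs $O(m\log m)$ operations by sine transforms. From any starting point, maximum-norm accuracy $\varepsilon$ therefore takes
$$O_\eta\big(m\log^{2+\eta}m\,\log(2\rho_0/\varepsilon)\big)$$
operations. The same bound holds for the smooth problem of [1] and for every other nondecreasing reaction term with constant evaluation cost. By pinning unknowns, it also holds for Dirichlet problems on any subset of the grid.

**Example 2 (dense nonlocal operators).** Let $a_{ij}=c_{i-j}$, where $i,j$ range over an arbitrary subset of $\{0,\dots,n-1\}^D$. Suppose that $c_l\le0$ for $l\ne0$ and that
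$$\sigma=\sum_{|l|_\infty<n}c_l>0.$$
Monotone discretizations of fractional diffusion with upwind drift have this form.

Embed the kernel in a periodic grid of side $2n$, and pin the added unknowns to zero. The resulting circulant matrix satisfies $(H_1)$ with $v=\mathbf 1$ and $\kappa\le2c_0/\sigma$. For fixed $D$, any nondecreasing nonlinearity, including one or two obstacles, is then handled with
$$O_\eta\big(\log^{1+\eta}(2\kappa)\log(2\rho_0/\varepsilon)\big)$$
fast Fourier transforms.

**Example 3 (a Hammerstein equation).** Let $X=L^\infty(0,1)$ and $A=-d^2/d\xi^2$ with zero boundary values. Then $(H_1)$ holds with $v=1+4\xi(1-\xi)$ and $\sigma=4$. Equation (1) is the Hammerstein equation with the Green's kernel of $A$.

Suppose that $(H_2)$ and $(H_3)$ hold and that $g$ is bounded on bounded sets, possibly with jumps. By Remark 2(ii), $O(\log^{2+\eta}(1/\varepsilon))$ constant-coefficient boundary value problems suffice as $\varepsilon\to0$.

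## 6. Conclusions

For monotone semilinear equations with a maximum principle, guaranteed convergence requires no Jacobian, no smoothness and no refactorization. For an M-matrix, $O(\log2\kappa)$ fixed shifts of the linear part serve every nonlinearity, at nearly the cost of the commuting linear ADI problem. With fewer shifts, Theorem 2 gives explicit upper bounds.

The convergence is linear, and the operation counts refer to real arithmetic. For smooth problems, the method reaches any prescribed ball about the solution in a number of steps known in advance, after which a high-order scheme such as that of [1,2] can take over. We have not proved that the exponents in Theorems 1 and 2 are optimal. It remains open whether $\eta$ can be removed, and whether the constants can be made small enough for practical use.
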